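# Which space-time random fields with Gneiting-type covariance functions are determined by their past?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which Gaussian random fields of the extended Gneiting class can be predicted without error from their past. The temporal variogram is any nonzero continuous variogram on the line, the completely monotone function vanishes at infinity, and the field is observed over the whole space in continuous time. Only two behaviors occur. Either every time interval determines the entire field, or no compact set of instants determines a value at any other instant, apart from the repetitions forced by a periodic variogram. In the second case, the deterministic component is exactly the singular part of the spectrum, and a purely temporal filter extracts it. The alternative is decided by one series, built from the masses that a conditional spectral measure gives to the octaves. This characterizes the fields that have a causal moving average representation. When the spectral measure of the variogram has a nonincreasing density, as in the original Gneiting class, the criterion is explicit in terms of that measure. Examples show that the answer can depend on the spatial covariance. They also show that the spectral and substitution algorithms can both produce fields determined by any short time interval although the target field is purely nondeterministic.

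*Keywords:* Wold decomposition; spectral measure; infinitely divisible distribution; exponential type; Gaussian random field.

## 1 Introduction

Space-time Gaussian models are often fitted in order to forecast. A model defined by an evolution equation comes with innovations, that is, with new randomness entering at each instant. A model defined by its covariance may have none. It is therefore natural to ask which fields of the Gneiting class (Gneiting, 2002; Zastavnyi and Porcu, 2011) have innovations, and which can be generated forward in time from a white noise.

Let $Z$ be a centered stationary Gaussian random field on $\mathbb R^k\times\mathbb R$. For $K\subset\mathbb R$, let $H(K)$ be the closed linear span of the variables $Z(\boldsymbol x,t)$ with $\boldsymbol x\in\mathbb R^k$ and $t\in K$. The remote past is $H_{-\infty}=\bigcap_t H((-\infty,t])$. The field is *deterministic* if $H_{-\infty}=H(\mathbb R)$, and *purely nondeterministic* if $H_{-\infty}=\{0\}$. We call it *rigid* if $H(I)=H(\mathbb R)$ for every nonempty open interval $I$. We call it *causal* if it has the distribution of

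$$\int_{-\infty}^t\int_{\mathbb R^k}\Psi(\boldsymbol x-\boldsymbol y,t-s)\,\mathcal B(d\boldsymbol y,ds),$$

where $\Psi$ is real and square integrable and $\mathcal B$ is a Gaussian white noise.

Our starting point is the work of Allard et al. (2020). In order to simulate $Z$, they showed that its temporal frequency is infinitely divisible, given the spatial frequency and a scale variable. They deduced a criterion for the existence of a spectral density, assuming that the spectral measure of the variogram is absolutely continuous. Their construction has since been carried over to multivariate fields (Dörr and Schlather, 2021). We are not aware of any work on the Wold decomposition of this class.

For a general stationary process, such questions are delicate. Determinism is decided by Krein's logarithmic integral, which requires pointwise knowledge of the spectral density. The length of the shortest record that determines the process is governed by the exponential type of the spectral measure. The type can take any value in $[0,\infty]$, and it can jump from $0$ to $\infty$ under very small perturbations (Borichev and Sodin, 2011). Poltoratski (2013) characterized it in full generality, by a condition involving all integrable weights and a class of sequences in the support. The classical simple tests need regularity, such as a monotone density (Dym and McKean, 1976).

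Gneiting spectra need have no such regularity. For infinitely divisible laws, the closest results that we know are qualitative. An absolutely continuous one is equivalent to Lebesgue measure on its support (Hudson and Tucker, 1975; see also Brockett and Hudson, 1980), but this does not control the logarithm of its density.

We show that the semigroup structure can replace regularity. For every continuous variogram, rigidity is decided by the masses of the octaves $[2^j,2^{j+1})$ alone. For a field that is not rigid, the Wold decomposition coincides with the Lebesgue decomposition of the spectrum. As a by-product, a symmetric infinitely divisible law that is not carried by a lattice has exponential type $0$ or $\infty$.

Section 2 collects the tools. Section 3 describes the singular part of the spectrum. Section 4 states the prediction theorems and illustrates them. Section 5 discusses their consequences for simulation, and Section 6 concludes. The longer proofs are in the appendices.

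## 2 Theoretical background

### 2.1 The extended Gneiting class

Throughout, the covariance of $Z$ is

$$C(\boldsymbol h,u)=\frac1{(1+\gamma(u))^{k/2}}\,\varphi\!\left(\frac{|\boldsymbol h|^2}{1+\gamma(u)}\right),\qquad \varphi(t)=\int_0^\infty e^{-rt}\mu(dr),$$

where $\mu$ is a probability measure on $(0,\infty)$. The variogram $\gamma$ is continuous and not identically zero, so that

$$\gamma(u)=qu^2+\int_{\mathbb R}(1-\cos ux)\,\mathcal X(dx).$$

Here $q\ge0$, and $\mathcal X$ is symmetric, has no atom at $0$ and integrates $\min(1,x^2)$.

For $\lambda>0$, let $P_\lambda$ be the probability measure with Fourier transform $e^{-\lambda\gamma}$. These measures form a symmetric convolution semigroup. They all have the same support, a closed subgroup $\Gamma$ of $\mathbb R$ (Berg, 1976). Put $\Gamma^\perp=\{u:\gamma(u)=0\}$. Either $\Gamma=\mathbb R$ and $\Gamma^\perp=\{0\}$, or $\Gamma$ is a lattice and $\Gamma^\perp$ is the group of periods of $\gamma$.

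By a *mixing law* we mean a probability measure $\rho$ on $(0,\infty)$ such that $\int e^{\varepsilon\lambda}\rho(d\lambda)<\infty$ for some $\varepsilon>0$. We write $P_\rho=\int P_\lambda\,\rho(d\lambda)$. By Theorem 3 of Allard et al. (2020), whose proof also covers $q>0$, the spectral measure of $C$ is

$$F(d\boldsymbol\omega,d\tau)=f_S(\boldsymbol\omega)\,d\boldsymbol\omega\;F_{\boldsymbol\omega}(d\tau),\qquad F_{\boldsymbol\omega}=P_{\rho_{\boldsymbol\omega}}. \tag{1}$$

For $\boldsymbol\omega\neq\boldsymbol0$, the number $f_S(\boldsymbol\omega)\in(0,\infty)$ is the total mass of the measure

$$(4\pi r)^{-k/2}e^{-|\boldsymbol\omega|^2/4r}\mu(dr).$$

Normalizing this measure and taking its image under $r\mapsto|\boldsymbol\omega|^2/4r$ gives $\rho_{\boldsymbol\omega}$, which is a mixing law.

The record at a single site has covariance $C_T=(1+\gamma)^{-k/2}$. Its spectral measure is $F_T=P_{\rho_T}$, where $\rho_T$ is the gamma law with shape $k/2$ and unit scale.

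### 2.2 Three theorems from harmonic analysis

For a finite measure $M$ on $\mathbb R$, let $E_M(K)$ be the closed span in $L^2(M)$ of the functions $e^{it\tau}$, $t\in K$. Call a function $\Sigma:[0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing and $\int_1^\infty\Sigma(x)x^{-2}dx<\infty$. We use the following known results.

**Krein's theorem** (Doob, 1953, Chapter XII). Let $f$ be the density of the absolutely continuous part of $M$. If

$$\int_{\mathbb R}\frac{\log^-f(\tau)}{1+\tau^2}\,d\tau<\infty, \tag{2}$$

then $\bigcap_tE_M((-\infty,t])$ consists of the functions that vanish $f\,d\tau$-almost everywhere. Otherwise it is all of $L^2(M)$.

**Gap theorem** (Poltoratski, 2013, Theorem 8 of the arXiv version, which combines theorems of Beurling and Levinson). Let $\xi$ be a finite complex measure whose Fourier transform vanishes on an interval. Then $\xi=0$ if there are disjoint intervals $I_n$ with

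$$\sum_n\frac{|I_n|\min\{|I_n|,\ \log(1/|\xi|(I_n))\}}{1+\operatorname{dist}(0,I_n)^2}=\infty .$$

**Paley–Wiener multiplier theorem** (Koosis, 1988, Section IV.D). For every admissible $\Sigma$ and every $\eta>0$, there is a nonzero smooth function supported in $(-\eta,\eta)$ whose Fourier transform is bounded in modulus by $e^{-\Sigma(|\tau|)}$.

Let $O_j=[2^j,2^{j+1})$. We say that a measure $M$ is **thick** if, for some $j_0$,

$$\sum_{j\ge j_0}2^{-j}\log^+\frac1{M(O_j)}<\infty, \tag{3}$$

and **thin** otherwise.

**Lemma 1.** *If a finite measure $M$ is thin, then $E_M(I)=L^2(M)$ for every nonempty open interval $I$.*

*Proof.* We may assume that $M$ has mass one. Suppose that $g$ has unit norm and is orthogonal to $E_M(I)$. The Fourier transform of $\xi=\bar gM$ vanishes on an interval, and $|\xi|(O_j)\le M(O_j)^{1/2}$. Since $M$ is thin,

$$\sum_{j\ge0}\min\{1,2^{-j-1}\log(1/M(O_j))\}=\infty.$$

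The gap theorem gives $\xi=0$, a contradiction. ∎

For general measures, thickness implies nothing in the other direction. For instance, a measure with one atom of mass $2^{-j}$ in each $O_j$ is thick, yet it has type zero by the gap theorem.

## 3 The singular part of the spectrum

A mixture of singular measures can be absolutely continuous, so the Lebesgue decomposition of $F$ cannot simply be read off (1). The following result, proven in Appendix A, removes this difficulty.

**Theorem 1.** *There is a symmetric Borel set $N\subset\mathbb R$ of Lebesgue measure zero, depending only on $\gamma$, that carries the singular parts of all the $P_\lambda$. For every $k$ and $\varphi$, the singular parts of $F$ and $F_T$ are their restrictions to $\mathbb R^k\times N$ and to $N$. In particular, the following are equivalent:*

1. *$C$ has a spectral density;*
2. *$C_T$ has a spectral density;*
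3. *every $P_\lambda$ is absolutely continuous.*

No assumption on $\mathcal X$ is made. The three equivalences can also be derived from Fukushima's theorem that a symmetric Markov semigroup is absolutely continuous when its resolvent is (Fukushima et al., 2011, Section 4.2). What we need below is the common set $N$.

## 4 Prediction from the past

### 4.1 The dichotomy

We identify the complexification of $H(\mathbb R)$ with $L^2(F)$ through $Z(\boldsymbol x,t)\leftrightarrow e^{i\langle\boldsymbol\omega,\boldsymbol x\rangle+i\tau t}$.

**Theorem 2.** *The measures $F_{\boldsymbol\omega}$, $\boldsymbol\omega\ne\boldsymbol0$, are either all thin or all thick.*

*(A) If they are thin, then $Z$ is rigid.*

*(B) If they are thick, then the following hold.*

1. *For every compact $K\subset\mathbb R$, every $t\notin K+\Gamma^\perp$ and every $\boldsymbol x$, we have $Z(\boldsymbol x,t)\notin H(K)$.*
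2. *$H_{-\infty}$ consists of the functions that vanish outside $\mathbb R^k\times N$. The deterministic component of $Z$ therefore has variance $F_T(N)$.*
3. *If $F_T(N)<1$, then assertion 1 holds for every closed set $K$.*

So $Z$ is deterministic if and only if it is rigid or $F_T$ is singular. In all other cases, a gap in the record cannot be filled exactly, however short it is and even when the field is known on both sides of it.

**Corollary 1.** *The following are equivalent:*

1. *$Z$ is causal;*
2. *$Z$ is purely nondeterministic;*
3. *$C_T$ has a spectral density and the measures $F_{\boldsymbol\omega}$ are thick.*

*Moreover, if $C_T$ has a spectral density, then the restriction of $Z$ to $\mathbb R^k\times\Delta\mathbb Z$ is purely nondeterministic for every $\Delta>0$, even when $Z$ is rigid.*

Both results are proven in Appendix C, using two facts established in Appendix B. The first is that a thick mixture $P_\rho$ cannot have deep holes, because high frequencies can be reached by adding lower ones. The second is that the logarithm of its density cannot fail to be locally integrable, which follows from a subharmonicity argument in $\lambda$.

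### 4.2 A criterion in terms of the variogram

To a mixing law $\rho$ we attach the sequence

$$b_n=n+1+\log^+\frac{n!}{\int\lambda^n\rho(d\lambda)},\qquad n\ge0 .$$

With $m_j=\mathcal X(O_j)$, put

$$\Lambda_J=\min_{0\le j\le J}\Big\{2^{J-j}\log^+\frac1{m_j}+b_{2^{J-j}}\Big\}.$$

This is the cost of reaching the octave $O_J$ by $2^{J-j}$ jumps from the best octave $O_j$.

**Theorem 3.** *Let $\rho$ be a mixing law. If*

$$\sum_{J\ge J_0}2^{-J}\Lambda_J<\infty\quad\text{for some }J_0, \tag{4}$$

*then $P_\rho$ is thick. If $\mathcal X$ has a nonincreasing density on $[1,\infty)$, the converse also holds.*

The proof is in Appendix C.3. In the original Gneiting class, $\gamma(u)=\psi(u^2)-\psi(0)$ for a Bernstein function $\psi$. The measure $\mathcal X$ is then a mixture of centered normal laws, so the monotonicity assumption holds. Hence a field of the original class is rigid if and only if (4) fails for $\rho=\rho_{\boldsymbol\omega}$.

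The spatial structure enters only through the order of magnitude of $b_n$, which does not depend on $\boldsymbol\omega$ (Lemma 3).

- For the Gaussian covariance $\varphi(t)=e^{-rt}$, the law $\rho_{\boldsymbol\omega}$ is a point mass and $b_n\asymp(n+1)\log(n+2)$.
- Suppose that $\mu([r,2r])\ge e^{-\kappa/r}$ for some $\kappa$ and all small $r$. Then $\rho_{\boldsymbol\omega}([n,2n])\ge e^{-\kappa'n}$ for large $n$, and so $b_n\asymp n+1$. This covers the Matérn and Cauchy covariances, for which $\mu$ is an inverse gamma law and a gamma law, respectively.
- For $\rho_T$, we also have $b_n\asymp n+1$.

In the last two cases, the general term of (4) is comparable to $\min_{j\le J}2^{-j}(1+\log^+(1/m_j))$. Comparing these two cases gives the following.

**Corollary 2.** *Let $\varphi$ be of Matérn or Cauchy type. Then $Z$ is rigid if and only if the process $Z(\boldsymbol0,\cdot)$ is rigid, and $Z$ is causal if and only if $Z(\boldsymbol0,\cdot)$ is purely nondeterministic.*

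### 4.3 Illustrations

#### 4.3.1 First example

We begin with the variograms simulated by Allard et al. (2020). Let $\gamma(u)=(1+a|u|^\alpha)^\beta-1$ with $a>0$, $0<\alpha<2$ and $0<\beta\le1$. This includes the linear variogram. Since $\gamma(u)\sim a\beta|u|^\alpha$ at the origin, the Tauberian theorem of Pitman (1968) gives $m_j\asymp2^{-\alpha j}$ for large $j$. Taking $j=J$ yields $\Lambda_J=O(J)$. Each $e^{-\lambda\gamma}$ is integrable, so the field is causal for every $\varphi$.

For $\gamma(u)=\log(1+u^2)$, the density of $\mathcal X$ is $e^{-|x|}/|x|$. Then $2^{-J}\Lambda_J$ is bounded below, and the field is rigid for every $\varphi$.

#### 4.3.2 Second example

The Weierstrass variogram $\gamma(u)=\sum_{j\in\mathbb Z}2^{-\alpha j}(1-\cos2^ju)$, with $0<\alpha<2$, is comparable to $|u|^\alpha$ and has $m_j=2^{-\alpha j-1}$. The field is causal for every $\varphi$, although $\mathcal X$ is purely atomic.

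Now take $\gamma(u)=1-\cos(\sqrt2\,u)+\sum_{j\ge0}2^{-j}(1-\cos2^ju)$. This variogram is not periodic, (4) holds, and $F_T$ is purely atomic. Every half-line of instants determines the field, but no compact set determines any value outside it.

#### 4.3.3 Third example

Fix $\theta>0$ and a large integer $J_0$. Define recursively

$$x_i=2^{J_i},\qquad L_i=\lceil x_i^\theta\rceil,\qquad J_{i+1}=2^{L_i}.$$

Let $q=0$. Let the density of $\mathcal X$ be $x^{-2}$ for $|x|<x_0$, and $x_{i+1}^{-2}$ for $x_i\le|x|<x_{i+1}$. This is a staircase version of the linear variogram, and $\gamma(u)\le\pi|u|$. Since $\int x^2\mathcal X(dx)=\infty$, the field is not mean-square differentiable in time. Since $\mathcal X$ is absolutely continuous with infinite mass, $C$ has a spectral density (Allard et al., 2020, Theorem 2).

Put $\beta_d=2^{-d}b_{2^d}$. Then $\beta_d\asymp(d+1)^{e-1}$, with $e=1$ for a Matérn covariance and $e=2$ for a Gaussian one. We have

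$$2^{-J}\Lambda_J=\min_{j\le J}2^{-j}\{\log^+(1/m_j)+\beta_{J-j}\},$$

and $\log(1/m_j)\asymp2^{L_i}$ for $J_i\le j<J_{i+1}$.

Let $i\ge1$ and $J=J_i+d<J_{i+1}$, with $d\ge0$. For a lower bound, treat $j\ge J_i$ and $j<J_i$ separately. For an upper bound, take $j=J$ or $j=J_i-1$. This gives

$$\min\{2^{L_i-d},\beta_d\}\ \lesssim\ x_i\,2^{-J}\Lambda_J\ \lesssim\ \min\{2^{L_i-d},J_i+\beta_d\}.$$

The sum of $2^{-J}\Lambda_J$ over $J_i\le J<J_{i+1}$ therefore lies between constant multiples of $L_i^e/x_i$ and $J_iL_i^e/x_i$. Hence (4) holds if and only if $e\theta<1$, which gives the following table.

| | $\theta<1/2$ | $1/2\le\theta<1$ | $\theta\ge1$ |
|---|---|---|---|
| Gaussian $\varphi$ | causal | rigid | rigid |
| Matérn $\varphi$ | causal | causal | rigid |

The variogram alone thus does not decide the alternative. In the middle column with Gaussian $\varphi$, the record at each site is purely nondeterministic, and yet the field as a whole is determined by any time interval.

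## 5 Discussion

### 5.1 Consequences for the simulation algorithms

The spectral algorithm of Allard et al. (2020) returns a finite sum of cosines in $(\boldsymbol x,t)$, which is determined by any time interval. Their substitution algorithm returns

$$\tilde Z(\boldsymbol x,t)=\sum_{j=1}^pA_j\cos\big(\langle\boldsymbol\Omega_j,\boldsymbol x\rangle+c_jW_j(t)+\Phi_j\big).$$

The $W_j$ are independent intrinsic Gaussian processes with variogram $\gamma$. The frequencies $\boldsymbol\Omega_j$ are independent with density $f_S$, and $A_j,c_j>0$. One might expect the processes $W_j$ to supply innovations whenever the target field has some. This is not always so.

**Proposition 1.** *Suppose that $\mathcal X$ is thin and that the $W_j$ have continuous paths. Then, for every $p$, the field $\tilde Z$ is almost surely determined by its restriction to $\mathbb R^k\times I$, for any nonempty open interval $I$.*

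*Proof.* The process $W_j(t+u)-W_j(t)$ is stationary in $t$. Its spectral measure is at most $4\mathcal X$ away from the origin, so it is thin. Applying Lemma 1 with $u$ small shows that every increment of $W_j$ is an almost sure limit of fixed linear combinations of increments within $I$.

The vectors $\pm\boldsymbol\Omega_j$ are almost surely distinct. Hence $\tilde Z(\cdot,t)$ determines the amplitudes, the frequencies and the phases $c_jW_j(t)+\Phi_j$ modulo $2\pi$, once an order and a sign are chosen for each wave. By continuity, the data determine the increments of $c_jW_j$ within $I$, and hence all its increments. ∎

In the third example, $2^{-J_i}\log(1/m_{J_i})\to\infty$, so $\mathcal X$ is thin. The paths are continuous because $\gamma(u)\le\pi|u|$. For $\theta<1/2$ and either choice of $\varphi$, both algorithms therefore produce perfectly predictable fields, whereas the target is causal. The predictors are nonlinear, since the simulated fields have the correct covariance.

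### 5.2 Scope of the explicit criterion

The converse in Theorem 3 can fail without monotonicity, because two large jumps may nearly cancel. Let $\mathcal X$ have atoms of mass $2^{-i}$ at $\pm y_i$ and $\pm(y_i+2^i)$ for $i\ge1$, where $(y_i)$ is a rapidly increasing sequence with $y_1\ge1$.

Then $\mathcal X*\mathcal X(\{2^i\})\ge4^{-i}$, so every $P_\rho$ is thick by Proposition 2 in Appendix B. On the other hand, $2^{-J}\Lambda_J\ge1/(y_i+2^i)$ whenever $2^{J+1}\le y_{i+1}$. So (4) fails if $y_i$ grows fast enough. Criterion (3), and its equivalent form in Proposition 2, apply to every variogram.

## 6 Conclusions and Perspectives

A field of the extended Gneiting class is either determined by every time interval, or has a Wold decomposition that coincides with the Lebesgue decomposition of its spectrum. The octave series (3) distinguishes the two cases. Under a monotonicity assumption that covers the original class, it can be replaced by (4).

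Some questions remain open. Theorem 1 reduces the existence of a spectral density to the absolute continuity of the laws $P_\lambda$, for which no general test on $\mathcal X$ is available (see Alishahi and Salavati, 2016). We have not estimated the prediction error as a function of the horizon. Nor have we treated observations restricted to a bounded region, or variograms on $\mathbb R^l$ with $l>1$.

## Appendix A. Proofs for the singular part

### A.1 A maximal inequality

The next lemma uses an elementary form of the maximal theorem for symmetric semigroups (Stein, 1970).

**Lemma 2.** *For every Lebesgue-null Borel set $A$, there is a null Borel set $A^*$ such that $P_s(A-x)=0$ for all $s>0$ and all $x\notin A^*$.*

*Proof.* Let $g$ be smooth with compact support. Then $P_s*g(x)$ is continuously differentiable in $s$. By Plancherel's formula,

$$\|\partial_sP_s*g\|_2\le\|g\|_2\sup_{y\ge0}ye^{-sy}\le\|g\|_2/s.$$

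Integrating in $s$ gives

$$\Big\|\sup_{1/n\le s\le n}|P_s*g|\Big\|_2\le(1+2\log n)\|g\|_2 .$$

By monotone convergence, this extends to the indicator of any open set $U$ of finite measure. By symmetry, $P_s*1_U(x)=P_s(U-x)$.

Choose open sets $U_i\supset A$ whose measures tend to $0$. For each $n$, the Borel function $\inf_i\sup_{1/n\le s\le n}P_s(U_i-x)$ then vanishes almost everywhere. Let $A^*$ be the set where one of these functions is positive. ∎

### A.2 Proof of Theorem 1

Let $\sigma(\lambda)$ be the mass of the singular part of $P_\lambda$, and let $A_\lambda$ be a null set carrying that part. Convolution preserves absolute continuity, so $\sigma$ is nonincreasing. For $\lambda<\lambda'$,

$$\sigma(\lambda')=\int P_{\lambda'-\lambda}(A_{\lambda'}-x)\,P_\lambda(dx)\le P_\lambda(A_{\lambda'}^*).$$

Take the union of the sets $A^*_{\lambda'}$ for rational $\lambda'>0$ and of the sets $A_\lambda$ at the countably many discontinuities of $\sigma$. Symmetrize it to obtain $N$. Then $N$ is null and $P_\lambda(N)\ge\sigma(\lambda)$ for every $\lambda$. So $N$ carries every singular part.

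The restriction of each $P_\lambda$ to the complement of $N$ is absolutely continuous. The same is therefore true of every mixture $P_\rho$. By (1) and Fubini's theorem, it is also true of $F$ outside $\mathbb R^k\times N$. Finally,

$$F(\mathbb R^k\times N)=F_T(N)=\int\sigma(\lambda)\rho_T(d\lambda).$$

Since $\sigma$ is monotone and $\rho_T$ has full support, this vanishes if and only if $\sigma\equiv0$. ∎

## Appendix B. Mixtures of a symmetric convolution semigroup

In this appendix, $\rho$ is a mixing law and $M=P_\rho$. The letters $c$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $n$, $j$, $J$, $x$ or the set being measured.

### B.1 The sequence $b_n$

Put $w_n(s)=\frac1{n!}\int\lambda^ne^{-s\lambda}\rho(d\lambda)$, so that $b_n=n+1+\log^+(1/w_n(0))$.

**Lemma 3.**

1. *For each fixed $s\ge0$, $w_n(s)\ge e^{-\kappa b_n}$.*
2. *We have $b_{n+n'}\le2(b_n+b_{n'})$. Also, $b_{n'}\le\kappa b_n$ whenever $n'\le4n$.*
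3. *The sequences attached to $\rho_{\boldsymbol\omega}$ and $\rho_{\boldsymbol\omega'}$ are comparable, for any nonzero $\boldsymbol\omega$ and $\boldsymbol\omega'$.*

*Proof.* 1. For small $\varepsilon$, the bound $\lambda^n/n!\le\varepsilon^{-n}e^{\varepsilon\lambda}$ gives $w_n(-\varepsilon)\le\kappa\varepsilon^{-n}$. Hölder's inequality gives $w_n(0)\le w_n(s)^\theta w_n(-\varepsilon)^{1-\theta}$ with $\theta=\varepsilon/(s+\varepsilon)$. The claim follows because $w_n(0)\ge e^{-b_n}$ and $b_n\ge n+1$.

2. The variables $\lambda^n$ and $\lambda^{n'}$ are positively correlated, so $w_{n+n'}(0)\ge2^{-n-n'}w_n(0)w_{n'}(0)$. This gives the first inequality, and hence $b_{4n}\le16b_n$. For $n'\le n$, we have $\lambda^n/n!\le e^\lambda\lambda^{n'}/n'!$, so $w_{n'}(0)\ge w_n(1)$. By assertion 1, $b_{n'}\le\kappa b_n$. Apply this with $4n$ in place of $n$.

3. Let $|\boldsymbol\omega'|^2=s|\boldsymbol\omega|^2$ with $s\ge1$, and let primes refer to $\boldsymbol\omega'$. By the definition of $\rho_{\boldsymbol\omega}$, the number $w_n'(0)$ is a constant multiple of $s^nw_n(s-1)$. It therefore lies between $e^{-\kappa b_n}$ and $\kappa s^nw_n(0)$. ∎

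### B.2 A reference measure

Let $m=\mathcal X(\{|x|\ge1\})$. When $m>0$, let $\nu$ be the restriction of $\mathcal X$ to $\{|x|\ge1\}$, divided by $m$. Separating the large jumps gives

$$P_\lambda=B_\lambda*V_\lambda,\qquad B_\lambda=e^{-m\lambda}\sum_{n\ge0}\frac{(m\lambda)^n}{n!}\nu^{*n}.$$

Here $V_\lambda$ has Fourier transform $e^{-\lambda\gamma_0}$, with $\gamma_0(u)=qu^2+\int_{|x|<1}(1-\cos ux)\mathcal X(dx)$. We need two bounds on $V_\lambda$:

$$\int V_\lambda(\{|x|>y\})\,\rho(d\lambda)\le\kappa e^{-cy},\qquad V_\lambda([-1,1])\ge ce^{-\kappa\lambda}. \tag{5}$$

The first follows from Markov's inequality, since

$$\log\int e^{\varepsilon x}V_\lambda(dx)=\lambda\Big(q\varepsilon^2+\int_{|x|<1}(\cosh\varepsilon x-1)\mathcal X(dx)\Big)$$

and the bracket tends to $0$ with $\varepsilon$. The second follows from

$$\int(1-|x|)_+V_\lambda(dx)=\frac1\pi\int\frac{1-\cos u}{u^2}\,e^{-\lambda\gamma_0(u)}du,$$

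by keeping only $|u|\le1$.

If $m=0$, then (5) shows that $M$ is thin for every $\rho$, and (4) fails. In the rest of B.2 we assume $m>0$. Define

$$G_\alpha=\sum_{n\ge0}e^{-\alpha b_n}\nu^{*n},\qquad G=G_1,\qquad D(A)=\log\frac1{G(A)} .$$

The total mass of $G$ is at most $1/(e-1)$, so $D>1/2$. Also, $D(A)\le b_0=1$ if $0\in A$.

For $0<\alpha\le\beta$, we have

$$e^{-\alpha b_n}\nu^{*n}(A)\le e^{-\alpha n/2}\big(e^{-\beta b_n}\nu^{*n}(A)\big)^{\alpha/2\beta}.$$

Summing over $n$ gives, for every Borel set $A$,

$$G_\beta(A)\le G_\alpha(A)\le\kappa\,G_\beta(A)^{\alpha/2\beta}. \tag{6}$$

In particular, whether $G$ is thick depends on $(b_n)$ only through its order of magnitude.

By Lemma 3, $G*G\le\sum_n(n+1)e^{-b_n/2}\nu^{*n}\le\kappa G_{1/4}$. Then (6) gives $G*G(I)\le\kappa G(I)^{1/8}$ for every Borel set $I$. On the other hand, $G*G(I)\ge G(A)\inf_{y\in A}G(I-y)$. So there is a constant $\kappa_0\ge1$ such that

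$$D(I)\le\kappa_0\Big\{D(A)+\sup_{y\in A}D(I-y)\Big\}\qquad\text{for all Borel sets }A\text{ and }I. \tag{7}$$

Inequality (7) plays the role that subadditivity of the weight plays in the Beurling–Domar theory (Domar, 1956). Put $\tilde O_j=[2^{j-1},2^{j+2})$.

**Lemma 4.** *Suppose that $\sum_{j\ge j_0}2^{-j}D(\tilde O_j)<\infty$ for some $j_0$. Then, for some $a>0$, the function*

$$\Sigma(R)=\sup_{|x|\le R}D([x-a,x+a])$$

*is admissible.*

*Proof.* Take $x_0\ge1$ in the support of $\nu$, and let $a=x_0+1$. If $|x|\le R$, then $[x-a,x+a]$ contains $(nx_0-1,nx_0+1)$ for some integer $n$ with $|n|\le R$. This interval has positive $\nu^{*|n|}$-mass. So $\Sigma$ is finite.

Fix an integer $\ell$ with $2^\ell\ge2\kappa_0$. For $j\ge j_0$, put $R'=2^{j+2}$, $R=2^\ell R'$ and

$$\Theta(y)=\sup_{|x|\le y}D([x-R',x+R']).$$

Then $\Theta(R')\le1$. If $R'<x\le y$ and $z\in\tilde O_j=[R'/8,R')$, then $0<x-z\le y-R'/8$. By (7) and symmetry,

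$$\Theta(y)\le\kappa_0\{D(\tilde O_j)+\Theta(y-R'/8)\},\qquad y>R'.$$

Iterating $8(2^\ell-1)$ times gives $\Theta(R)\le\kappa D(\tilde O_j)$.

Now apply (7) once more, with $A=[x-R',x+R']$ and $I=[x-a,x+a]$. This gives $\Sigma(R)\le\kappa_0\{\Theta(R)+\Sigma(R')\}$, and so

$$\frac{\Sigma(2^{j+2+\ell})}{2^{j+2+\ell}}\le\kappa\,\frac{D(\tilde O_j)}{2^j}+\frac12\,\frac{\Sigma(2^{j+2})}{2^{j+2}} .$$

Sum over $j_0\le j\le J$ and absorb the last term into the left-hand side. The partial sums of $\sum_j2^{-j}\Sigma(2^j)$ are then bounded. ∎

For $0<\lambda_1<\lambda_0$ with $\rho([\lambda_0,\infty))>0$, define

$$M'=\int_{[\lambda_0,\infty)}P_{\lambda-\lambda_1}\,\rho(d\lambda),\qquad\text{so that}\qquad M\ge P_{\lambda_1}*M'. \tag{8}$$

The support of $M'$ is $\Gamma$.

**Proposition 2.** *The measure $M$ is thick if and only if $G$ is thick. In that case, there is $a>0$ with the following property. For every pair $\lambda_1<\lambda_0$ as above, there is an admissible $\Sigma$ such that*

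$$M'([x-a,x+a])\ge e^{-\Sigma(|x|)},\qquad x\in\mathbb R. \tag{9}$$

*Proof.* *Step 1: if $G$ or $M$ is thick, then Lemma 4 applies.* For $G$, this is clear because $O_j\subset\tilde O_j$.

Suppose that $M$ is thick. Write $\int B_\lambda\,\rho(d\lambda)=\sum_np_n\nu^{*n}$, where $p_n=m^nw_n(m)$. The exponential moment of $\rho$ gives $p_n\le\kappa e^{-cn}$, and clearly $p_n\le m^nw_n(0)$. Together these bounds give $b_n\le\kappa(1+\log(1/p_n))$. Thus $p_n\le\kappa e^{-\alpha b_n}$ for some $\alpha\in(0,1]$. By (5),

$$M(O_j)\le\kappa G_\alpha(\tilde O_j)+\kappa e^{-c2^j}.$$

Thickness implies $\log(1/M(O_j))=o(2^j)$, so the last term is at most $M(O_j)/2$ for large $j$. Then (6) gives $D(\tilde O_j)\le\kappa\{1+\log(1/M(O_j))\}$, as required.

*Step 2: the conclusion of Lemma 4 implies (9).* Let $\theta=1-\lambda_1/\lambda_0$, so that $\theta\lambda\le\lambda-\lambda_1\le\lambda$ for $\lambda\ge\lambda_0$. Let $I=[x-a,x+a]$, with $a$ as in Lemma 4. By (5),

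$$M'(I+[-1,1])\ge c\sum_n\frac{(m\theta)^n}{n!}\,\nu^{*n}(I)\int_{[\lambda_0,\infty)}\lambda^ne^{-\kappa\lambda}\rho(d\lambda).$$

Since $\lambda^n$ is nondecreasing, the last integral is at least a fixed fraction of the integral over $(0,\infty)$. By Lemma 3, the right-hand side is therefore at least $G_\beta(I)$ for some $\beta\ge1$. By (6), it is at least $c\,G(I)^{2\beta}$. This proves (9), with $a+1$ in place of $a$.

*Step 3: both measures are then thick.* For large $j$, the octave $O_j$ contains the interval of radius $a+2$ around its midpoint. So Lemma 4 shows that $G$ is thick. Since $P_{\lambda_1}([-1,1])>0$, (8) and (9) show that $M$ is thick. ∎

### B.3 Local behavior of the density

Let $f_\lambda$ be the density of the absolutely continuous part of $P_\lambda$. Put $\lambda_c=\inf\{\lambda:\sigma(\lambda)<1\}\in[0,\infty]$.

**Lemma 5.** *Let $\lambda_2>\lambda_c$, and let $I$ be a bounded interval.*

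1. *The function $f_{2\lambda_2+1}$ is essentially bounded below on $I$ by a positive constant.*
2. *We have $\int_I\log^-f_\lambda<\infty$ for a dense set of $\lambda\in(\lambda_2,\infty)$.*

*Proof.* Since $P_{\lambda_2}$ is not singular, $\Gamma=\mathbb R$. The function $g=\min(f_{\lambda_2},1)$ is even, nonzero and square integrable. Put $u_t=P_t*g$, so that $u_t\le\min(f_{\lambda_2+t},1)$ almost everywhere.

We have $u_{\lambda_2+1}\ge P_1*g*g$. The function $g*g$ is bounded, continuous and positive at $0$, and $P_1$ has full support. Hence $P_1*g*g$ is continuous and positive everywhere. This proves assertion 1.

For $\operatorname{Re}z>0$, define $u_z\in L^2(\mathbb R)$ by $\hat u_z=e^{-z\gamma}\hat g$. The map $z\mapsto u_z$ is holomorphic. For $\varepsilon>0$, put

$$S_\varepsilon(z)=\int_I\log(\varepsilon+|u_z(x)|^2)\,dx .$$

This function is continuous, because $w\mapsto\log(\varepsilon+|w|^2)$ is Lipschitz.

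On a small closed disc of radius $\delta$, we can write $u_z=\sum_na_n(z-z_0)^n$ with $\sum_n\|a_n\|_2\delta^n<\infty$. Then $\sum_n|a_n(x)|\delta^n<\infty$ for almost every $x$. For such $x$, the integrand of $S_\varepsilon$ is subharmonic in $z$. Integrating the sub-mean inequality over $I$ shows that $S_\varepsilon$ is subharmonic.

As $\varepsilon\downarrow0$, the functions $S_\varepsilon$ decrease to $S(z)=\int_I\log|u_z|^2$, which is finite at $z=\lambda_2+1$. So $S$ is subharmonic and not identically $-\infty$. The set $\{S=-\infty\}$ is therefore polar and contains no segment (Ransford, 1995, Chapter 3). This proves assertion 2. ∎

### B.4 Prediction for one mixture

Let $f$ be the density of the absolutely continuous part of $M$.

**Proposition 3.**

1. *If $M$ is thick, $K$ is compact and $t\notin K+\Gamma^\perp$, then $e^{it\tau}\notin E_M(K)$.*
2. *If $\rho((\lambda_c,\infty))>0$, then $\log^-f$ is locally integrable. If in addition $M$ is thick, then (2) holds.*
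3. *If $M$ is thick and $\rho((2\lambda_c+1,\infty))>0$, then assertion 1 holds for every closed $K$.*

Taking for $\rho$ a point mass, Lemma 1 and assertion 1 give the statement on exponential type announced in the introduction. Once (9) is known, assertion 1 is a weighted version of the sampling argument of Duffin and Schaeffer (1945); compare Theorem 5 of Poltoratski (2013).

*Proof.* 1. By translation, we may take $t=0$. Choose $\eta>0$ smaller than the distance from $0$ to $K+\Gamma^\perp$, and smaller than the least period of $\gamma$ if there is one.

For each $\delta>0$, the quantity $P_{\lambda_1}([y-\delta,y+\delta])$ is bounded below on the compact set $\Gamma\cap[-a,a]$. So (8) and (9) give

$$M([x-\delta,x+\delta])\ge c_\delta\,e^{-\Sigma(|x|)},\qquad x\in\Gamma. \tag{10}$$

By the multiplier theorem, there is a nonzero smooth function $\zeta$ supported in $(-\eta/2,\eta/2)$ such that $\chi(\tau)=\int e^{is\tau}\zeta(s)\,ds$ satisfies $|\chi(\tau)|^2\le e^{-\Sigma(|\tau|+1)}$.

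Let $Q(\tau)=\sum_lc_le^{is_l\tau}$ be a finite sum with $s_l\in K$, and put $g=(1-Q)\chi$. Then $g$ is the transform of $\zeta-\sum_lc_l\zeta(\cdot-s_l)$, which equals $\zeta$ on $(-\eta/2,\eta/2)$. Hence

$$\|g\|_2\ge\|\chi\|_2. \tag{11}$$

Suppose first that $\Gamma=\mathbb R$, and let $L=\eta+\max_{s\in K}|s|$. By Plancherel's formula, $\|g'\|_2\le L\|g\|_2$. Tile $\mathbb R$ by closed intervals $I_n$ of length $h=\min(1,1/(2L))$. On each of them,

$$\int_{I_n}|g|^2\le2h\min_{I_n}|g|^2+2h^2\int_{I_n}|g'|^2.$$

Summing over $n$ and using (10) with $\delta=h/2$, we obtain

$$\|g\|_2^2\le4h\sum_n\min_{I_n}|g|^2\le4h\sum_n\frac{\max_{I_n}|\chi|^2}{M(I_n)}\int_{I_n}|1-Q|^2dM\le\kappa\int|1-Q|^2dM .$$

By (11), the last integral is bounded below uniformly in $Q$.

If $\Gamma$ is a lattice, (10) with small $\delta$ gives $\int|1-Q|^2dM\ge c\sum_{x\in\Gamma}|g(x)|^2$. Up to a constant factor, the values $g(x)$ are the Fourier coefficients of the periodization of $\zeta-\sum_lc_l\zeta(\cdot-s_l)$ modulo $\Gamma^\perp$. This periodization also equals $\zeta$ on $(-\eta/2,\eta/2)$. Parseval's formula gives a uniform lower bound.

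2. Choose $\lambda_c<\lambda_2<\lambda_0$ with $\rho([\lambda_0,\infty))>0$. For $\lambda_1\in(\lambda_2,\lambda_0)$, (8) gives $f\ge\min(f_{\lambda_1},1)*M'$. Let $I$ and $I'$ be nondegenerate bounded intervals. Apply Jensen's inequality to the normalized restriction of $M'$ to $I$, and integrate over $I'$. This gives

$$\int_{I'}\log^-f\le|I'|\log\frac1{M'(I)}+\int_{I'-I}\log^-f_{\lambda_1}.$$

By Lemma 5, $\lambda_1$ can be chosen so that the last integral is finite. This proves local integrability.

If $M$ is thick, take $I=[n-a,n+a]$ and $I'=[n,n+1]$. The set $I'-I=[-a,a+1]$ does not depend on $n$, and $a$ does not depend on $\lambda_1$. So a single choice of $\lambda_1$ gives

$$\int_n^{n+1}\log^-f\le\Sigma(|n|)+\kappa,\qquad n\in\mathbb Z,$$

which implies (2).

3. We can now choose $\lambda_2>\lambda_c$ and $\lambda_0$ so that $\lambda_1=2\lambda_2+1<\lambda_0$ and $\rho([\lambda_0,\infty))>0$. Lemma 5, (8) and (9) give $f(\tau)\ge ce^{-\Sigma(|\tau|)}$ almost everywhere. The proof of (11) only used that $K$ is at positive distance from $0$. Hence

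$$\int|1-Q|^2dM\ge c\|g\|_2^2\ge c\|\chi\|_2^2 . \qquad ∎$$

## Appendix C. Proofs for the prediction theorems

### C.1 Proof of Theorem 2

If $m=0$, all the $F_{\boldsymbol\omega}$ are thin. If $m>0$, they are all thin or all thick by Lemma 3, (6) and Proposition 2.

Write $E_{\boldsymbol\omega}$ for $E_{F_{\boldsymbol\omega}}$. We claim that, for $g\in L^2(F)$ and $K\subset\mathbb R$,

$$g\in H(K)\iff g(\boldsymbol\omega,\cdot)\in E_{\boldsymbol\omega}(K)\ \text{ for almost every }\boldsymbol\omega. \tag{12}$$

The direct implication holds because a sequence converging in $L^2(F)$ has a subsequence converging in $L^2(F_{\boldsymbol\omega})$ for almost every $\boldsymbol\omega$.

For the converse, let $v$ be orthogonal to $H(K)$. For each $t\in K$, the integrable function

$$\boldsymbol\omega\mapsto f_S(\boldsymbol\omega)\int\overline{v(\boldsymbol\omega,\tau)}\,e^{it\tau}F_{\boldsymbol\omega}(d\tau)$$

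has zero Fourier transform, so it vanishes almost everywhere. Letting $t$ range over a countable dense subset of $K$ shows that $v(\boldsymbol\omega,\cdot)\perp E_{\boldsymbol\omega}(K)$ for almost every $\boldsymbol\omega$. So $v$ is orthogonal to every $g$ satisfying the right-hand side of (12), which proves the claim.

Assertion (A) now follows from Lemma 1, and (B1) from Proposition 3(1).

For (B2), note that $\mu$ has at most countably many atoms, so $\rho_{\boldsymbol\omega}(\{\lambda_c\})=0$ for almost every $\boldsymbol\omega$. For such $\boldsymbol\omega$ there are two cases.

- If $\rho_{\boldsymbol\omega}$ is carried by $(0,\lambda_c)$, then $F_{\boldsymbol\omega}$ is carried by $N$.
- Otherwise, (2) holds by Proposition 3(2).

In both cases, Krein's theorem and Theorem 1 show that $\bigcap_tE_{\boldsymbol\omega}((-\infty,t])$ consists of the functions vanishing outside $N$. We conclude by (12), applied at integer values of $t$.

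For (B3), the assumption $F_T(N)<1$ means that $\lambda_c<\infty$. Choose $r_0$ with $\mu((0,r_0])>0$. Then $\rho_{\boldsymbol\omega}$ charges $(2\lambda_c+1,\infty)$ whenever $|\boldsymbol\omega|^2>4r_0(2\lambda_c+1)$. Proposition 3(3) applies on this set of positive measure, and (12) completes the proof. ∎

### C.2 Proofs of Corollaries 1 and 2

The past of a causal field is contained in the past of its white noise, so the field is purely nondeterministic. By Theorems 1 and 2, assertions 2 and 3 of Corollary 1 are equivalent.

Assume assertion 3. Then $\lambda_c=0$, and the density $f(\boldsymbol\omega,\cdot)$ of $F$ satisfies (2) for almost every $\boldsymbol\omega$. Let $A(\boldsymbol\omega,\cdot)$ be the outer function of the lower half-plane with boundary modulus $\sqrt{f(\boldsymbol\omega,\cdot)}$, normalized to be positive at $-i$. The integral formula for outer functions shows that $A$ is jointly measurable. Since $f$ is even in each argument, $A(-\boldsymbol\omega,-\tau)=\overline{A(\boldsymbol\omega,\tau)}$.

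The inverse Fourier transform of $A$ is therefore real and square integrable, and it vanishes at negative times. A constant multiple of it is the required kernel $\Psi$.

For the last statement of Corollary 1, Proposition 3(2) shows that $\log^-f(\boldsymbol\omega,\cdot)$ is integrable on $[-\pi/\Delta,\pi/\Delta]$. Folding the spectrum onto this interval can only increase the density. By the Szegő–Kolmogorov theorem, the discrete-time version of Krein's theorem,

$$\bigcap_nE_{\boldsymbol\omega}(\Delta\mathbb Z\cap(-\infty,-n])=\{0\}.$$

It remains to apply (12).

For Corollary 2, both $\rho_{\boldsymbol\omega}$ and $\rho_T$ have $b_n\asymp n+1$. So $F_{\boldsymbol\omega}$ and $F_T$ are thick simultaneously, by (6) and Proposition 2, and both are thin if $m=0$. By Lemma 1 and Proposition 3, the process $Z(\boldsymbol0,\cdot)$ is rigid exactly when $F_T$ is thin. It is purely nondeterministic exactly when $F_T$ is thick and absolutely continuous. Comparing with Theorem 2 and Corollary 1 gives the result. ∎

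### C.3 Proof of Theorem 3

The case $m=0$ was settled in B.2, so let $m>0$. A sum of $n=2^{J-j}$ points of $O_j$ lies in $O_J$. Hence $G(O_J)\ge e^{-b_n}(m_j/m)^n$, and so $D(O_J)\le\kappa\Lambda_J$. By Proposition 2, (4) implies that $P_\rho$ is thick.

Now suppose that $\mathcal X$ has a nonincreasing density on $[1,\infty)$. Then $m_0>0$, so $\Lambda=\Lambda_J$ is finite. By Proposition 2, it suffices to prove that

$$G(O_J)\le\kappa e^{-c\Lambda}. \tag{13}$$

Let $\kappa_1$ be a large constant. The terms of $G$ with $b_n\ge\Lambda/\kappa_1$ have total mass at most $\kappa e^{-\Lambda/2\kappa_1}$. Fix $n\ge1$ with $b_n<\Lambda/\kappa_1$, and let $X_1,\dots,X_n$ be independent with law $\nu$. We split the event $\sum_iX_i\in O_J$ into two parts.

*Some $|X_i|$ is at least $2^{J+1}$.* On that range, the density of $\nu$ is at most $2^{-J}m_J/m$. Conditioning on the other variables, this part has probability at most $nm_J/m$. Since $\Lambda\le\log^+(1/m_J)+b_1$, this is at most $\kappa ne^{-\Lambda}$.

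*All the $|X_i|$ are smaller than $2^{J+1}$.* Call an index $j\in\{0,\dots,J\}$ *high* if $2^{J-j}\le4n$. Put $Y_i=2^{j-J}$ if $|X_i|\in O_j$ with $j$ high, and $Y_i=0$ otherwise. On the event considered,

$$2^J\le\sum_i|X_i|\le2^{J+1}\Big(\sum_iY_i+\frac14\Big),$$

so $\sum_iY_i\ge1/4$.

If $j$ is high and $\kappa_1$ is large enough, Lemma 3 gives $b_{2^{J-j}}\le\Lambda/2$. By the definition of $\Lambda$, it follows that $m_j\le e^{-2y_j}$, where $y_j=2^{j-J}\Lambda/4$. Therefore

$$\mathbb E\,e^{\Lambda Y_1/4}\le1+\frac2m\sum_{j\text{ high}}e^{-2y_j}(e^{y_j}-1)\le1+\frac2m\sum_{j\text{ high}}\min(y_j,e^{-y_j})\le\kappa_2 .$$

The $y_j$ are in geometric progression with ratio $2$, so $\kappa_2$ depends only on $m$. By Markov's inequality, this part has probability at most $\kappa_2^ne^{-\Lambda/16}$. Since $n<\Lambda/\kappa_1$, this is at most $e^{-\Lambda/32}$ when $\kappa_1\ge32\log\kappa_2$.

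Summing both bounds against the weights $e^{-b_n}\le e^{-n}$ proves (13). ∎
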